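# Collective Classification with Near-Optimal Sensitivity to Structural Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective classifier passes information along edges, so an attacker who edits one edge may change predictions throughout the graph. We determine, up to logarithmic factors, how far this effect can be limited in pairwise Associative Markov Networks (AMN) with a fixed number of labels and edge weights in $[0,1]$. For fixed $\delta\in(0,1]$ and any $\varepsilon\in[1/n,1]$, we give a randomized polynomial-time classifier whose expected energy on every $n$-node network is at most $(2+\delta)\mathrm{OPT}+\varepsilon n$. Each edge insertion or deletion, chosen without seeing the classifier's random bits, changes $O(\varepsilon^{-1}\log^{O(1/\delta)}n)$ labels in expectation. With the factor $4.5$, the bound is $O(\varepsilon^{-1}\log^2 n)$. For $\varepsilon\le 1/30$, we show that $\Omega(1/\varepsilon)$ changes are necessary, whatever the factor and the running time. Our main tool is a stability theorem for cuts: raising edge differences to a power slightly above one gives a nearly minimum fractional cut whose cost profile is stable in $\ell_1$ on every graph.

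## 1 INTRODUCTION

Associative Markov Networks (Taskar et al., 2004) label the nodes of a graph jointly, combining the features of each node with a reward for agreement along edges. This lets evidence travel long distances, and it lets an attacker's changes travel just as far. Consider a long path of nodes with uninformative features, attached to one node that is clearly benign. If the attacker detaches the path and attaches it to a node that is clearly malicious, the most probable label changes along the whole path.

Zhou and Vorobeychik (2020) introduced robust learning of AMN against such structural attacks. They train the weights through a convex relaxation of a bi-level program and bound the resulting loss in the training objective. Their experiments, with two labels, show that accuracy then declines slowly with the number of edits. Their analysis does not guarantee this on a test graph, and the path example shows that a general guarantee requires a different inference procedure.

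We ask how few labels an edit can be made to change, on every graph, by a procedure that still approximately optimizes the model. We call the expected number of changed labels the *sensitivity*. For pairwise AMN with a fixed number $K$ of labels, edge weights in $[0,1]$, and $\varepsilon\in[1/n,1]$, we prove the following.

| Labels | Expected energy | Sensitivity | Result |
|---|---|---|---|
| any fixed $K$ | $(2+\delta)\mathrm{OPT}+\varepsilon n$ | $O(\varepsilon^{-1}\log^{O(1/\delta)}n)$ | Theorem 4.9 |
| any fixed $K$ | $4.5\,\mathrm{OPT}+\varepsilon n$ | $O(\varepsilon^{-1}\log^{2}n)$ | Theorem 4.9 |
| $K=2$ | $\mathrm{OPT}+\varepsilon n$ | at most $2/\varepsilon$ | Corollary 4.5 |
| $K\ge2$ | $R\cdot\mathrm{OPT}+\varepsilon n$, any $R$, $\varepsilon\le 1/30$ | at least $1/(40\varepsilon)$ | Theorem 4.10 |

The hidden factors depend on $K$ and $\delta$, but the exponent of the logarithm does not depend on $K$. We assume nothing about degrees, features or margins. The attacker may know everything except the classifier's random bits.

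With two labels the energy is submodular, and a short monotonicity argument suffices. With three or more labels that monotonicity is lost. One can combine several binary cut problems, but each may amplify a perturbation by $1/\varepsilon$, and these factors multiply. We avoid this by passing between stages only a record of *where the current solution incurs its cost*. Theorem 4.3 shows that this record can be maintained with polylogarithmic amplification. The factor $1/\varepsilon$ is then paid only once, when we count changed labels.

**Related Work** Torkamani and Lowd (2013) train AMN against attacks on node features. For graph neural networks, there are methods that certify the predictions on a given input, either node by node (Bojchevski and Günnemann, 2019) or collectively through locality (Schuchardt et al., 2021). Our bound holds uniformly over inputs.

Without robustness, AMN inference with label-independent edge weights is uniform metric labeling. Factor $2$ is achieved by LP rounding (Kleinberg and Tardos, 2002) and by expansion moves (Boykov et al., 2001). Under the Unique Games Conjecture, no smaller factor is achievable in polynomial time for all $K$ (Manokaran et al., 2008).

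Varma and Yoshida (2023) obtained a minimum $s$-$t$ cut with additive error and average sensitivity $O(n^{2/3})$. Kumabe and Yoshida (2023) introduced Lipschitz graph algorithms, and Liu et al. (2024) proved upper and lower bounds for two-sided cuts in that framework. Fleming and Yoshida (2024) and Yoshida and Zhang (2026) proved sensitivity lower bounds for approximate constraint satisfaction.

For AMN with $K\ge3$, we know of two generic approaches. Adding $\varepsilon\|p\|_2^2$ to the LP relaxation bounds the squared Euclidean movement of its solution $p$ by $O(1/\varepsilon)$, which gives sensitivity $O(\sqrt{n/\varepsilon})$. Local algorithms for bounded-degree instances (Yoshida, 2011) have bounds that are at least exponential in $1/\varepsilon$.

Our algorithm uses several known components: a layered cut graph as in Ishikawa (2003), online gradient steps (Zinkevich, 2003), and exponential clocks (Buchbinder et al., 2013). Lemma 4.4 is a form of the classical fact that monotonicity and conservation imply $\ell_1$ stability (Topkis, 1978; Crandall and Tartar, 1980). The proof of Theorem 4.3 adapts two devices from nonlinear elliptic equations, namely concave supersolutions and logarithmic test functions (Boccardo and Gallouët, 1989; Heinonen et al., 1993). To our knowledge, Theorems 4.3 and 4.9 are new.

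## 2 BACKGROUND

A pairwise AMN has a set $V$ of $n\ge3$ nodes and labels $[K]=\{1,\dots,K\}$, with $K\ge2$. Up to a constant, the log-probability of $y\in[K]^V$ is
$$\sum_v\psi_v(y_v)+\sum_{e=\{u,v\}}\sum_k w_e^k\,\mathbf 1[y_u=y_v=k].$$
The node scores $\psi_v(k)$ are arbitrary, and $w_e^k\in[0,1]$. We let $e$ range over all pairs of nodes and give non-edges weight zero.

Put $c_v(k)=\max_l\psi_v(l)-\psi_v(k)$, $w_e=\max_k w_e^k$, and $b_e^k=w_e-w_e^k$. A *factor* $f$ is a node or a pair. Its cost is
$$E_v(y)=c_v(y_v),\qquad E_e(y)=\begin{cases}b_e^k&\text{if }y_u=y_v=k,\\ w_e&\text{if }y_u\ne y_v.\end{cases}$$
The most probable labeling minimizes the *energy* $E(y)=\sum_fE_f(y)$, and OPT denotes the minimum. We also use
$$B=\min_y\Big(E(y)+\sum_{e=\{u,v\}}w_e\mathbf 1[y_u\ne y_v]\Big),\qquad \mathrm{OPT}\le B\le2\,\mathrm{OPT}.\tag{1}$$

A *cut network* is an undirected multigraph with terminals $s,t$ and a capacity $C_j\ge0$ on each link $j$. Orient each link $j=(u,v)$ arbitrarily. For a function $p$ on the vertices, write
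$$\nabla_jp=p_v-p_u,\qquad\|p\|_C=\sum_jC_j|\nabla_jp|.$$
A *potential* is a function with values in $[0,1]$ such that $p_s=0$ and $p_t=1$. Thresholding a potential at a uniformly random level cuts link $j$ with probability $|\nabla_jp|$. We write $\mathrm{mc}(C)$ for the minimum capacity of an $s$-$t$ cut. For a vector $z$ and a set $S$, we write $z(S)=\sum_{v\in S}z_v$. Logarithms are natural.

## 3 ROBUST AMN INFERENCE

### 3.1 MODEL

A classifier $\mathcal A$ maps an AMN $I$ and random bits $\xi$ to a labeling. It is *$(R,\varepsilon)$-approximate* if its expected energy is at most $R\cdot\mathrm{OPT}+\varepsilon n$ on every input. It has *sensitivity* at most $L$ if
$$\mathbb E_\xi\,\mathrm{Ham}\big(\mathcal A(I,\xi),\mathcal A(I',\xi)\big)\le L$$
whenever $I'$ is obtained from $I$ by inserting or deleting one edge. Here Ham is the Hamming distance.

Sensitivity gives a certificate against structural attacks. For any true labeling $\hat y$ and any $I'$ within $D$ edits of $I$, the triangle inequality yields
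$$\mathbb E\,\mathrm{Ham}(\mathcal A(I'),\hat y)\le\mathbb E\,\mathrm{Ham}(\mathcal A(I),\hat y)+LD.\tag{2}$$
This holds however the weights were learned. In particular, weights that minimize the classifier's clean error also minimize its worst-case attacked error, up to $LD$.

### 3.2 APPROXIMATE SOLUTION

Our classifier runs an initialization followed by $T\ge1$ rounds. It maintains a random labeling $Y$ and a deterministic *ledger* $(x_f)$ satisfying $\mathbb E\,E_f(Y)\le x_f$ for every factor. Each round reads the ledger, finds a fractional cover of the nodes by labels, and uses it to overwrite part of $Y$.

**Parameters** Set $r_1=\sigma_1=2$ and, for $\ell\ge2$,
$$\sigma_\ell=\sqrt{r_{\ell-1}}-1,\qquad r_\ell=2\sqrt{r_{\ell-1}}-1.$$
The proof of Theorem 4.9 fixes a small constant $\gamma\in(0,1]$ and large constants $A,A'$, all depending only on $K$ and $T$. Put
$$\eta=\frac{\gamma}{9K},\quad M=\frac6\gamma,\quad J=\Big\lceil\frac{MK}\eta\Big\rceil^2,\quad\lambda=\frac\varepsilon A,\quad U=A'n^2.$$
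The choice of $A'$ will ensure that $1/U\le\eta\lambda$ and that every cut network passed to the routine below has total capacity at most $U$. From now on, $O(\cdot)$ hides factors depending only on $K$ and $T$.

**Bounded costs** We run the algorithm with $c_v(k)$ replaced by $\min\{c_v(k),n\}$. At the end, each node whose label has original cost above $n$ switches to its first label of cost zero. This saves $n$ at the node and adds at most $n-1$ on its edges. Hence the final true energy is at most the truncated energy before switching. Truncation does not increase $B$, and switching does not increase sensitivity. We may therefore assume that $c_v(k)\le n$.

**Stable cuts** The deterministic routine *SCut* takes a cut network and returns a potential within $U^{-2}$, in every coordinate, of a potential minimizing
$$\sum_jC_j|\nabla_jp|^{1+\alpha},\qquad\alpha=\frac{\eta}{2\log U}.\tag{3}$$
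In all our calls, each non-terminal vertex has a link to $s$ of capacity at least $1/U$. Then (3) is strongly convex on the unit cube with modulus at least $\alpha/U$, so the ellipsoid method implements *SCut* in polynomial time.

**Initialization** Create vertices $(v,k)$ for $1\le k<K$, and identify $(v,0)$ with $s$ and $(v,K)$ with $t$. Add the following links.

- A node $v$ owns a link from $(v,k-1)$ to $(v,k)$ of capacity $c_v(k)$, for each $k\in[K]$.
- A pair $e=\{u,v\}$ owns links from $(u,k-1)$ to $(u,k)$ and from $(v,k-1)$ to $(v,k)$, each of capacity $b_e^k/2$, for $k\in[K]$. It also owns a link from $(u,k)$ to $(v,k)$ of capacity $w_e$, for $1\le k<K$.
- Every non-terminal vertex has an unowned link to $s$ of capacity $\lambda$.

Let $q$ be the output of *SCut*. Draw $\omega$ uniformly from $(0,1)$ and set $Y_v=\min\{k:q_{(v,k)}>\omega\}$. Let $x_f$ be the sum of $C_j|\nabla_jq|$ over the links owned by $f$.

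**Covering** A round starts by assigning the ledger to the nodes:
$$z_v=\lambda+x_v+\tfrac12\sum_{e\ni v}x_e,\qquad Z=z(V)=\lambda n+\sum_fx_f.$$
For $q\in[0,1]^V$, define $g_v^k(q)=c_v(k)q_v$ and
$$g_e^k(q)=b_e^k\min\{q_u,q_v\}+w_e|q_u-q_v|=\tfrac12b_e^k(q_u+q_v)+\big(w_e-\tfrac12b_e^k\big)|q_u-q_v|.\tag{4}$$
Let $F_k=\sum_fg_f^k$, and write $F_k(S)$ for $F_k(\mathbf 1_S)$. By (4), $F_k(q)=\|q\|_{C^k}$ for a cut network $C^k$ on $V\cup\{s,t\}$ with no link to $t$. Thus $F_k$ is convex on vectors and submodular on sets.

Start with prices $a^1_v=0$. For $i=1,\dots,J$, $k\in[K]$ and $h\in[0,\eta]$, let $S^{k,i}_h$ be the smallest minimizer of
$$F_k(S)+\sum_{v\in S}z_v(h-a_v^i).\tag{5}$$
With $h$ uniform, put $P_v^i=\sum_k\Pr_h[v\in S_h^{k,i}]$. The next price $a_v^{i+1}$ is the projection of $a_v^i+\beta(1-P_v^i)$ onto $[0,M]$, where $\beta=M/(K\sqrt J)$.

We then form vectors $q^1,\dots,q^K\in[0,1]^V$.

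- In the last round, $q^k$ is the average over $i$ and $h$ of the indicator of $S_h^{k,i}$.
- In earlier rounds, each set $S=S_h^{k,i}$ is first smoothed. Add to $C^k$ links from $s$ to $v$ of capacity $\eta z_v$, and links from $v$ to $t$ of capacity $Mz_v\mathbf 1[v\in S]$. Run *SCut*, and let $q^k$ be the average of its outputs over $i$ and $h$.

For fixed $k$ and $i$, the sets $S_h^{k,i}$ are nested in $h$ and are found by parametric minimum cut (Gallo et al., 1989). All these averages can therefore be computed deterministically in polynomial time.

**Rounding** Let $Q_v=\sum_kq_v^k$. In round $\ell$, node $v$ receives the rates
$$\rho_v=(\rho_v^0,\dots,\rho_v^K)=\begin{cases}\big((1-Q_v)_+,\,q_v^1,\dots,q_v^K\big)&\ell=1,\\ \big(1,\,\sigma_\ell q_v^1,\dots,\sigma_\ell q_v^K\big)&\ell\ge2.\end{cases}$$
Draw fresh independent standard exponential variables $\xi_0,\dots,\xi_K$, shared by all nodes. Node $v$ chooses the index $k$ minimizing $\xi_k/\rho_v^k$. It keeps its label if $k=0$ and takes label $k$ otherwise.

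Put $\pi_v=\rho_v^0/\|\rho_v\|_1$ and $\pi_e=(\pi_u+\pi_v)/2$. The new ledger is
$$x_f^{\rm new}=\sigma_\ell\sum_kg_f^k(q^k)+\pi_fx_f.\tag{6}$$
After round $T$, the classifier outputs $Y$.

## 4 BOUND ANALYSIS

We first analyze *SCut*, then the covering step, and then the whole classifier. We end with the lower bound.

### 4.1 STABILITY OF FRACTIONAL CUTS

In this subsection, $U\ge3$ and $\eta\in(0,1/2]$ are arbitrary. Let $C,C'$ be capacities on the same multigraph, each of total at most $U$, with $\|C-C'\|_1\le D$ for some $D\ge1$. Let $p,p'$ be corresponding minimizers of (3). Write
$$d=p-p',\qquad\tau=U^{-2},\qquad\Lambda=\log(1/\tau),\qquad\phi(x)=\mathrm{sign}(x)|x|^\alpha.$$
Then $\alpha=\eta/\Lambda$ and $\Lambda/\alpha\ge9$.

Clipping a function to $[0,1]$ cannot increase (3). So $p$ is also a minimizer among all real functions with the same terminal values. Since (3) is continuously differentiable,
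$$\sum_jC_j\phi(\nabla_jp)\nabla_j\zeta=0\quad\text{whenever }\zeta_s=\zeta_t=0.\tag{7}$$
The same holds for $C'$ and $p'$. As $|\phi(\nabla_jp')|\le1$, every such $\zeta$ also satisfies
$$\Big|\sum_jC_j\phi(\nabla_jp')\nabla_j\zeta\Big|\le D\max_j|\nabla_j\zeta|.\tag{8}$$

The first lemma shows that the potential moves little in the places where it incurs cost.

**Lemma 4.1.** $\displaystyle\sum_{j=(u,v)}C_j|\nabla_jp|^{1+\alpha}(|d_u|+|d_v|)\le5D\Lambda/\alpha.$

*Proof.* Let $\mu_v=\sum_{j\ni v}C_j|\nabla_jp|^{1+\alpha}$, so that the left side equals $\sum_v\mu_v|d_v|$. Fix $\theta\in(0,1]$ and define $H_v=p_v+\theta p_v(1-p_v)$. For a vertex $v$ and a link $j=(u,v)$, put
$$\kappa_v=1+\theta(1-2p_v),\qquad\kappa_j=1+\theta(1-p_u-p_v).$$
These numbers lie in $[0,2]$, and
$$\nabla_jH=\kappa_j\nabla_jp,\qquad\kappa_j-\kappa_v=\kappa_u-\kappa_j=\theta\nabla_jp.$$

Let $\zeta$ be the indicator of $X=\{v:p'_v>H_v\}$. This set contains neither terminal. Subtracting (7), applied to the function $v\mapsto\zeta_v\kappa_v^\alpha$, gives
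$$\sum_jC_j\phi(\nabla_jH)\nabla_j\zeta=\sum_{j=(u,v)}C_j\phi(\nabla_jp)\big[\zeta_v(\kappa_j^\alpha-\kappa_v^\alpha)+\zeta_u(\kappa_u^\alpha-\kappa_j^\alpha)\big].$$
The function $x^\alpha$ has slope at least $\alpha/2$ on $(0,2]$. Each difference in the bracket therefore has the sign of $\nabla_jp$ and magnitude at least $\alpha\theta|\nabla_jp|/2$. Hence the right side is at least $\alpha\theta\mu(X)/2$.

On a link with $\nabla_j\zeta\ne0$, the sign of $\nabla_j(p'-H)$ is that of $\nabla_j\zeta$. Since $\phi$ is increasing, replacing $H$ by $p'$ cannot decrease the left side. By (8), $\mu(X)\le2D/(\alpha\theta)$.

The set $X$ contains $\{p'-p>\theta\}$. Repeating the argument for $1-p$ and $1-p'$, with the terminals exchanged, gives
$$\mu(\{|d|>\theta\})\le\frac{4D}{\alpha\theta}.$$
The total mass of $\mu$ is at most $2U$. Therefore
$$\sum_v\mu_v|d_v|=\int_0^1\mu(\{|d|>\theta\})\,\mathrm d\theta\le2U\tau+\frac{4D\Lambda}\alpha\le\frac{5D\Lambda}\alpha.\qquad\square$$

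The next lemma controls differences of $d$ relative to its size. For $j=(u,v)$, put
$$N_j=\max\{|\nabla_jp|,|\nabla_jp'|\},\qquad W_j=|d_u|+|d_v|+\tau.$$
Links with $N_j=0$ have $\nabla_jd=0$, and we omit them from the sums.

**Lemma 4.2.** $\displaystyle\sum_jC_jN_j^{\alpha-1}\frac{|\nabla_jd|^2}{W_j}\le3D\Lambda/\alpha.$

*Proof.* Let $\zeta_v=\mathrm{sign}(d_v)\log(1+|d_v|/\tau)$. It vanishes at the terminals, and $|\nabla_j\zeta|\le2\log(1+1/\tau)\le3\Lambda$. By (7) and (8),
$$\sum_jC_j\big(\phi(\nabla_jp)-\phi(\nabla_jp')\big)\nabla_j\zeta\le3D\Lambda.$$
Both factors following $C_j$ have the sign of $\nabla_jd$. The first has magnitude at least $\alpha N_j^{\alpha-1}|\nabla_jd|$, because $\phi'(x)\ge\alpha N_j^{\alpha-1}$ for $0<|x|\le N_j$. The second has magnitude at least $|\nabla_jd|/W_j$, because $\mathrm{sign}(x)\log(1+|x|/\tau)$ has derivative $1/(|x|+\tau)$. $\square$

Combining the two lemmas bounds the total change in the capacity-weighted cut probabilities.

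**Theorem 4.3.** *Under the assumptions of this subsection, let $q,q'$ be potentials within $U^{-2}$ of $p,p'$ in every coordinate. Then*
$$\|q\|_C\le e^\eta\,\mathrm{mc}(C)+\frac3U,\qquad\|q-q'\|_C\le\frac{52\log^2U}{\eta}\,D.$$

*Proof.* Since $\tau^{-\alpha}=e^\eta$, we have $|x|\le e^\eta|x|^{1+\alpha}+\tau$ for every $x$. The indicator of a minimum cut has value $\mathrm{mc}(C)$ in (3). Thus $\|p\|_C\le e^\eta\mathrm{mc}(C)+1/U$. Together with $\|q-p\|_C\le2/U$, this proves the first claim.

Now apply Lemma 4.1 to $(C,p)$ and, symmetrically, to $(C',p')$. Replacing $C'$ by $C$ in the second bound adds at most $2D$. Hence
$$\sum_jC_jN_j^{1+\alpha}W_j\le\frac{10D\Lambda}\alpha+2D+\tau U\le\frac{12D\Lambda}\alpha.$$
By Lemma 4.2 and the Cauchy–Schwarz inequality,
$$\sum_jC_jN_j^\alpha|\nabla_jd|\le\frac{6D\Lambda}\alpha.$$
If $N_j\ge\tau$, then $N_j^\alpha\ge e^{-\eta}\ge1/2$. Otherwise $|\nabla_jd|\le2\tau$. It follows that $\|d\|_C\le12D\Lambda/\alpha+2/U$. Passing to $q,q'$ adds at most $4/U$. The total is at most $13D\Lambda/\alpha=52D\log^2U/\eta$. $\square$

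### 4.2 QUALITY AND STABILITY OF COVERS

The price updates use exact minimum cuts, averaged over a bias $h$. The following lemma shows that they lose no logarithmic factor.

**Lemma 4.4.** *Let $G$ be a submodular function on subsets of $V$, and let $z_v>0$ and $m_v\ge0$. Let $S_h^\pm$ be the smallest minimizer of $G(S)\pm m(S)+hz(S)$. Suppose that $\tilde G$ is submodular and that adding any node $v$ to a set changes $\tilde G-G$ by at most $m_v$ in absolute value. Then the smallest minimizer $\tilde S$ of $\tilde G(S)+hz(S)$ satisfies $S_h^+\subseteq\tilde S\subseteq S_h^-$. Moreover,*
$$\int_{-\infty}^{\infty}z(S_h^-\setminus S_h^+)\,\mathrm dh=2m(V).$$

*Proof.* Let $G_1,G_2$ be submodular, with $G_1-G_2$ nondecreasing, and let $X_1,X_2$ be their smallest minimizers. Then
$$G_1(X_1\cap X_2)-G_1(X_1)\le G_2(X_1\cap X_2)-G_2(X_1)\le G_2(X_2)-G_2(X_1\cup X_2)\le0.$$
So $X_1\subseteq X_2$, which proves both inclusions.

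Let $\Phi^\pm(h)$ be the two minimum values. They are continuous and piecewise linear, with derivatives $z(S_h^\pm)$ almost everywhere. The difference $\Phi^--\Phi^+$ equals $0$ for large $h$ and $-2m(V)$ for very negative $h$. Integrating its derivative gives the identity. $\square$

This already settles the case of two labels.

**Corollary 4.5.** *For $K=2$ and $\varepsilon>0$, there is a polynomial-time $(1,\varepsilon)$-approximate classifier with sensitivity at most $2/\varepsilon$.*

*Proof.* The energy is a submodular function of the set $S$ of nodes with label $2$. Output the smallest minimizer of $E(S)+h|S|$, with $h$ uniform in $[-\varepsilon,\varepsilon]$. Its energy is at most $\mathrm{OPT}+\varepsilon n$. Apply Lemma 4.4 with $z\equiv1$ and with $m$ the indicator of the endpoints of the edited edge. Both outputs lie between $S_h^+$ and $S_h^-$, so their expected distance is at most $4/(2\varepsilon)$. $\square$

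We return to the parameters of Section 3.2. The cover costs little more than $B$ and misses only a small part of the ledger.

**Lemma 4.6.** *If $B\le2Z$ at the start of a round, then*
$$\sum_kF_k(q^k)\le B+\gamma Z,\qquad\sum_vz_v(1-Q_v)_+\le\gamma Z.$$

*Proof.* Let $S_1^*,\dots,S_K^*$ be the label classes of a minimizer in (1). By (4), $\sum_kF_k(S_k^*)=B$. Compare $S_h^{k,i}$ with $S_k^*$ in (5), sum over $k$, and average over $h$. Since the classes partition $V$,
$$\sum_k\mathbb E_hF_k(S_h^{k,i})+\sum_vz_va_v^i(1-P_v^i)\le B+\eta Z.$$
For any $a\in[0,M]$, the price update satisfies
$$(a_v^{i+1}-a)^2\le(a_v^i-a)^2+2\beta(a_v^i-a)(1-P_v^i)+\beta^2K^2.$$
Let $P_v$ be the average of $P_v^i$ over $i$. Summing over $i$, and taking the better of $a=0$ and $a=M$, gives
$$\frac1J\sum_ia_v^i(1-P_v^i)\ge M(1-P_v)_+-\frac{MK}{\sqrt J}\ge M(1-P_v)_+-\eta.$$
Consequently,
$$\sum_k\mathbb E_{i,h}F_k(S_h^{k,i})+M\sum_vz_v(1-P_v)_+\le B+2\eta Z.\tag{9}$$
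The right side is at most $3Z$, so $\sum_vz_v(1-P_v)_+\le\gamma Z/2$. In the last round $Q_v=P_v$, and convexity of $F_k$ completes the proof.

In an earlier round, let $\tilde q$ be the smoothed version of $S=S_h^{k,i}$. The cut with $t$-side $S\cup\{t\}$ has capacity at most $F_k(S)+\eta Z$. Since $1/U\le\eta Z$, Theorem 4.3 gives
$$F_k(\tilde q)+M\sum_{v\in S}z_v(1-\tilde q_v)\le e^\eta\big(F_k(S)+\eta Z\big)+3\eta Z.$$
Average over $i,h$ and sum over $k$. Using convexity, (9), $e^\eta\le1+2\eta$ and $B\le2Z$, we obtain
$$\sum_kF_k(q^k)+M\sum_vz_v(P_v-Q_v)_+\le B+(5K+8)\eta Z\le B+\gamma Z.$$
This proves the first claim. It also gives $\sum_vz_v(P_v-Q_v)_+\le\gamma Z/2$. Adding the bound on $\sum_vz_v(1-P_v)_+$ proves the second. $\square$

From now on, primes refer to a run on an input that differs by one edge $e_0$.

**Lemma 4.7.** *Suppose that $\sum_f|x_f-x'_f|\le D$ at the start of a round, where $D\ge1$. In the last round,*
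$$\sum_{k,v}z_v|q_v^k-q_v'^k|=O(D).$$
*In an earlier round,*
$$\sum_{k,v}z_v|q_v^k-q_v'^k|+\sum_{k,f}\big|g_f^k(q^k)-g_f'^k(q'^k)\big|=O(D\log^2n).$$

*Proof.* We have $\|z-z'\|_1\le D$. Put $\Delta_i=\sum_vz_v|a_v^i-a_v'^i|$. For every $h\in[0,\eta]$, adding $v$ to a set changes the difference between the two objectives (5) by at most
$$m_v=\mathbf 1[v\in e_0]+z_v|a_v^i-a_v'^i|+(M+1)|z_v-z'_v|.$$
Apply Lemma 4.4 with $G(S)=F_k(S)-\sum_{v\in S}z_va_v^i$. Both minimizers lie between $S_h^+$ and $S_h^-$, so
$$\mathbb E_h\,z\big(S_h^{k,i}\,\triangle\,S_h'^{k,i}\big)\le\frac2\eta\big(2+\Delta_i+(M+1)D\big).\tag{10}$$
Projection onto $[0,M]$ is nonexpansive. Hence $\Delta_{i+1}-\Delta_i$ is at most $\beta$ times the sum of (10) over $k$. Since $\Delta_1=0$ and $J$ is a constant, all the quantities in (10) are $O(D)$. This proves the claim for the last round.

In an earlier round, the capacities used to smooth corresponding sets $S$ and $S'$ differ in $\ell_1$ by at most
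$$2+(M+1)D+Mz(S\triangle S').$$
Apply Theorem 4.3, discard the terms for the links to $t$, and average over $i,h$. By (10) and the triangle inequality,
$$\|q^k-q'^k\|_{C^k}+\eta\sum_vz_v|q_v^k-q_v'^k|=O(D\log^2n).$$
By (4), the first term is at least $\sum_f|g_f^k(q^k)-g_f^k(q'^k)|$. Finally, $g_f^k$ and $g_f'^k$ differ only for $f=e_0$, and there by at most $1$. $\square$

### 4.3 BOUNDING ENERGY AND SENSITIVITY

We first record two properties of exponential clocks. Under rates $\rho$, index $k$ is chosen with probability $\rho^k/\|\rho\|_1$. Under two rate vectors $\rho,\bar\rho$ whose $k$th entries are positive, both choices equal $k$ with probability
$$\Big(\sum_l\max\Big\{\frac{\rho^l}{\rho^k},\frac{\bar\rho^l}{\bar\rho^k}\Big\}\Big)^{-1}\ge\frac{\min\{\rho^k,\bar\rho^k\}}{\sum_l\max\{\rho^l,\bar\rho^l\}}.$$
All our rate vectors have total at least $1$. Summing over $k$ shows that the choices differ with probability at most $\|\rho-\bar\rho\|_1$. For rates built in round $\ell$ from values $(q^k)_k$ and $(\bar q^k)_k$, we conclude that
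$$\Pr[\text{label }k\text{ is chosen}]\le\sigma_\ell q^k,\qquad\Pr[\text{the choices differ}]\le\sigma_\ell\sum_k|q^k-\bar q^k|.\tag{11}$$
In the first round, the factor $\sigma_1=2$ accounts for the change in $\rho^0$.

**Lemma 4.8.** *After initialization and after each round, $\mathbb E\,E_f(Y)\le x_f$ for every factor $f$. In particular, $B\le2Z$.*

*Proof.* During initialization, the threshold cuts every link from $(v,Y_v-1)$ to $(v,Y_v)$. These links pay for the node costs, and for $b_e^k$ when both ends of $e$ have label $k$. If $Y_u<Y_v$, the threshold also cuts the link from $(u,Y_u)$ to $(v,Y_u)$, which pays for $w_e$. Taking expectations proves the initial claim.

In a round, the clocks are independent of the previous labeling, and the rates are deterministic. For a node, the bound (6) follows directly from (11). For a pair $e=\{u,v\}$, there are three cases.

- Both nodes keep their labels. This contributes at most $\pi_ex_e$.
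- Both choose the same label $k$. This contributes at most $\sigma_\ell b_e^k\min\{q_u^k,q_v^k\}$ for each $k$.
- They choose different indices. This contributes at most $\sigma_\ell w_e\sum_k|q_u^k-q_v^k|$.

These contributions sum to (6). Finally, $\mathrm{OPT}\le\mathbb E\,E(Y)\le Z$, so (1) gives $B\le2Z$. $\square$

We can now prove the main result.

**Theorem 4.9.** *Fix $K\ge2$ and $T\ge1$. For every $n\ge3$ and $\varepsilon\in[1/n,1]$, there is a randomized polynomial-time classifier for pairwise $K$-label AMN with edge weights in $[0,1]$ that satisfies*
$$\mathbb E\,E(Y)\le\Big(1+\frac5{T+3}\Big)B+\varepsilon n\le\Big(2+\frac{10}{T+3}\Big)\mathrm{OPT}+\varepsilon n$$
*and has sensitivity $O(\varepsilon^{-1}\log^{2T}n)$. The hidden factor depends only on $K$ and $T$.*

*Proof. Energy.* Let $Z_\ell$ be the value of $Z$ after round $\ell$, with $Z_0$ its initial value. In the initialization network, a labeling $y$ defines the cut $q_{(v,k)}=\mathbf 1[k\ge y_v]$. Its capacity is at most $KE(y)+K\lambda n$. By Theorem 4.3,
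$$Z_0\le2KB+(2K+4)\lambda n.$$

In each round, $\sum_f\pi_fx_f\le\sum_v\pi_vz_v$. In the first round, $\pi_v=(1-Q_v)_+$. In later rounds, $0<\sigma_\ell\le1$ and
$$\pi_v=\frac1{1+\sigma_\ell Q_v}\le\frac1{1+\sigma_\ell}+(1-Q_v)_+.$$
Summing (6) and applying Lemmas 4.6 and 4.8 gives
$$Z_1\le2B+3\gamma Z_0+\lambda n,\qquad Z_\ell\le\sigma_\ell B+\Big(\frac1{1+\sigma_\ell}+2\gamma\Big)Z_{\ell-1}+\lambda n\quad(\ell\ge2).$$
Unrolling these inequalities yields $Z_T\le R(\gamma)B+A\lambda n$. Here $R$ is a polynomial and $A\ge1$ is a constant valid for all $\gamma\le1$, and both depend only on $K$ and $T$.

Since $\sigma_\ell+r_{\ell-1}/(1+\sigma_\ell)=r_\ell$, we have $R(0)=r_T$. Also $1<r_\ell\le2$, and
$$\frac1{r_\ell-1}-\frac1{r_{\ell-1}-1}=\frac1{2(\sqrt{r_{\ell-1}}+1)}\ge\frac15.$$
Thus $r_T\le1+5/(T+4)$. Choose $\gamma$ small enough that $R(\gamma)<1+5/(T+3)$. Lemma 4.8 and $\lambda=\varepsilon/A$ now give the energy bound.

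It remains to choose $A'$. We have $B\le n^2$, so the same inequalities give $Z_\ell=O(n^2)$, with constants independent of $U$. By induction over the rounds, every cut network passed to *SCut* has total capacity $O(n^2)$. Also $1/(\eta\lambda)=O(n)$. A sufficiently large constant $A'$ therefore meets both requirements on $U$. There are constantly many rounds and price updates, so the running time is polynomial.

*Sensitivity.* Run the classifier with the same random bits on two inputs that differ by one edge. Let $D_\ell=1+\sum_f|x_f-x'_f|$ after round $\ell$.

The two initialization networks differ in capacity by at most $2K$. Theorem 4.3 gives $\|q-q'\|_C=O(\log^2n)$, and hence
$$D_0\le1+\|q-q'\|_C+2K=O(\log^2n).$$
The links of capacity $\lambda$ also give $\|q-q'\|_1=O(\lambda^{-1}\log^2n)$. Since the threshold $\omega$ is shared, this bounds the expected number of differing initial labels.

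In every round, $\pi_v$ is a $1$-Lipschitz function of $Q_v$. By (6),
$$D_\ell\le D_{\ell-1}+2\sum_{k,f}\big|g_f^k(q^k)-g_f'^k(q'^k)\big|+\sum_{k,v}z_v|q_v^k-q_v'^k|.$$
Lemma 4.7 therefore gives $D_\ell=O(\log^{2\ell+2}n)$ for $\ell<T$.

By (11) and $z_v\ge\lambda$, the expected number of nodes whose choices differ between the two runs in a given round is at most
$$\frac2\lambda\sum_{k,v}z_v|q_v^k-q_v'^k|.$$
By Lemma 4.7, this is $O(\lambda^{-1}D_{\ell-1}\log^2n)$ for $\ell<T$ and $O(\lambda^{-1}D_{T-1})$ for $\ell=T$. Both are $O(\varepsilon^{-1}\log^{2T}n)$. A node with the same initial label and the same choices in both runs has the same final label. Summing over the rounds completes the proof. $\square$

Taking $T=1$ gives the factor $4.5$, and taking $T=\lceil10/\delta\rceil$ gives the factor $2+\delta$. By (2), an attack with $D$ edits increases the expected number of errors by $O(D\varepsilon^{-1}\log^{2T}n)$.

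### 4.4 A LOWER BOUND

Disjoint copies of the path example show that the dependence on $\varepsilon$ cannot be improved.

**Theorem 4.10.** *Let $K\ge2$, $R\ge1$ and $1/n\le\varepsilon\le1/30$. Every $(R,\varepsilon)$-approximate classifier has sensitivity at least $1/(40\varepsilon)$, regardless of its running time.*

*Proof.* Let $N=\lceil4\varepsilon n\rceil\le5\varepsilon n$ and $m=\lfloor n/N\rfloor-2\ge1/(10\varepsilon)$. Form $N$ blocks, each containing a path of $m$ nodes with zero costs and two special nodes. For $i=1,2$, special node $i$ has cost $0$ for label $i$ and cost $1$ for every other label. Leftover nodes are isolated and have zero costs. Every edge has $w_e^k=1$ for all $k$.

In network $I_i$, one end of each path is joined to special node $i$ of its block. Both networks have $\mathrm{OPT}=0$. A block with nonzero energy has energy at least $1$, so in each network the expected number of such blocks is at most $\varepsilon n\le N/4$.

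In expectation, at least $N/2$ blocks therefore have zero energy in both runs. The path in such a block is labeled $1$ in $I_1$ and $2$ in $I_2$. The expected distance between the outputs is thus at least $Nm/2$. The networks are $2N$ edits apart, so the sensitivity is at least $m/4\ge1/(40\varepsilon)$. $\square$

## 5 CONCLUSION

For pairwise AMN with bounded edge weights and a fixed number of labels, fix any approximation factor above $2$. We have shown that, with additive slack $\varepsilon n$ and $1/n\le\varepsilon\le1/30$, the least achievable sensitivity to an edge edit is $1/\varepsilon$ up to polylogarithmic factors in $n$. A polynomial-time classifier attains this on every graph, and so certifies that the expected error grows at most linearly with the attack budget.

The constants in Theorem 4.9 grow rapidly with $K$ and $T$, so for $K\ge3$ the result is asymptotic, and we have not evaluated it experimentally. It concerns test-time attacks by an attacker who does not see the random bits. Two questions remain open: whether the logarithms are necessary at an approximation factor independent of $K$, and whether the dependence on $K$ can be made polynomial.

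### References

Boccardo, L. and Gallouët, T. (1989). Non-linear elliptic and parabolic equations involving measure data. *Journal of Functional Analysis*.

Bojchevski, A. and Günnemann, S. (2019). Certifiable robustness to graph perturbations. *NeurIPS*.

Boykov, Y., Veksler, O., and Zabih, R. (2001). Fast approximate energy minimization via graph cuts. *IEEE TPAMI*.

Buchbinder, N., Naor, J., and Schwartz, R. (2013). Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*.

Crandall, M. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*.

Fleming, N. and Yoshida, Y. (2024). Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.

Gallo, G., Grigoriadis, M., and Tarjan, R. (1989). A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*.

Heinonen, J., Kilpeläinen, T., and Martio, O. (1993). *Nonlinear Potential Theory of Degenerate Elliptic Equations*. Oxford University Press.

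Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *IEEE TPAMI*.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*.

Kumabe, S. and Yoshida, Y. (2023). Lipschitz continuous algorithms for graph problems. *FOCS*.

Liu, Q. C., Velegkas, G., Yoshida, Y., and Zhou, F. (2024). Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938.

Manokaran, R., Naor, J., Raghavendra, P., and Schwartz, R. (2008). SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*.

Schuchardt, J., Bojchevski, A., Gasteiger, J., and Günnemann, S. (2021). Collective robustness certificates: Exploiting interdependence in graph neural networks. *ICLR*.

Taskar, B., Chatalbashev, V., and Koller, D. (2004). Learning associative Markov networks. *ICML*.

Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research*.

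Torkamani, M. and Lowd, D. (2013). Convex adversarial collective classification. *ICML*.

Varma, N. and Yoshida, Y. (2023). Average sensitivity of graph algorithms. *SIAM Journal on Computing*.

Yoshida, Y. (2011). Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*.

Yoshida, Y. and Zhang, Z. (2026). Sensitivity lower bounds via locally testable codes. arXiv:2606.31657.

Zhou, K. and Vorobeychik, Y. (2020). Robust collective classification against structural attacks. *UAI*. arXiv:2007.13073.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
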